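\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\title{\LARGE \bf A Fourth-Root Law for the Worst-Case Price of Unknown Attacker Speeds in the Half-Plane Reach-Avoid Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how much speed a Defender needs to compensate for not knowing the speeds of its opponents. We consider the planar reach-avoid game with a half-plane target, point capture, one Defender and at most $N$ Attackers, whose maximum speeds are private and smaller than one. The benchmark is the number of captures that a unit-speed Defender can guarantee under complete information. Earlier studies show that two Attackers can create a dilemma, but do not measure what it takes to overcome deception. We prove that, in the worst case over initial states and public speed bounds, the least speed at which an uninformed Defender always matches the benchmark is $\Theta(N^{1/4})$. Randomization does not reduce this order. If the true speeds differ by a factor of at most $\Lambda$, the least such speed is $\min\{N^{1/4},\Lambda^{1/2}\}$ up to a power of $\log N$. Hence the price of hidden speeds is polynomial for heterogeneous Attackers and at most polylogarithmic for homogeneous ones. Finally, for speeds $c$ from one up to a small multiple of $N^{1/4}/\log N$, the best deterministic Defender loses $N/c^2$ captures in the worst case, again up to a power of $\log N$.
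\end{abstract}

\section{Introduction}

In a reach-avoid game, attackers try to enter a target region and a defender tries to capture them first \cite{isaacs}. Classical solutions, including those for one defender and two cooperating attackers \cite{yan}, assume that all maximum speeds are common knowledge. A fast attacker, however, can always pretend to be slow.

Reference \cite{shishika} shows that this pretense can pay: two attackers with a common unknown speed can force a turret to guess. Wu, Tan, Wang and Han \cite{wu} consider a simple-motion defender and two attackers with different unknown speeds, and give sufficient conditions under which slow motion creates a dilemma. Their motivation is that an advantage in information may offset a disadvantage in performance, and they identify heterogeneity as an additional source of deception. Other recent studies concern hidden types in linear-quadratic games \cite{milzman} and an informed defender facing uncoordinated attackers \cite{agasti}.

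However, a dilemma does not say how much performance the information is worth. The works \cite{shishika,wu} treat two attackers, and do not compare the size of the advantage in the homogeneous and heterogeneous settings. Competitive perimeter defense \cite{bajaj} gives guarantees against many intruders, but there the speed is known and the intruders do not evade. For many evading attackers, even the complete information value has no known formula.

This paper measures the information in units of defender speed, in the manner of resource augmentation in scheduling \cite{kp}. We study the half-plane game of \cite{wu} with at most $N$ Attackers, all slower than one, and compare an uninformed Defender of speed $c$ with an informed Defender of speed one. All bounds refer to the worst case over initial states and public speed bounds. The contributions are: (i) proving that the critical speed, at which the uninformed Defender loses no capture, is $\Theta(N^{1/4})$; (ii) showing that it is $\min\{N^{1/4},\Lambda^{1/2}\}$, up to a power of $\log N$, when the true speeds differ by a factor of at most $\Lambda$; and (iii) showing that the optimal deterministic loss is $N/c^2$, up to a power of $\log N$, for $c$ up to a small multiple of $N^{1/4}/\log N$.

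Section \ref{sec:problem} states the problem, and Section \ref{sec:prelim} develops two geometric tools. The Defender's strategy is constructed in Section \ref{sec:strategy}. Section \ref{sec:main} gives the Attackers' deceptive strategy and the main results.

\textit{Notations}. The logarithm $\log$ has base two, and $\ln^+z=\max\{\ln z,0\}$. A number is dyadic if it equals $2^j$ with $j\in\mathbb Z$. The letters $K$ and $\kappa$ denote positive absolute constants, large and small respectively, which may change from line to line.

\section{Problem Formulation}\label{sec:problem}

One Defender $D$ and at most $N$ Attackers $A_i$, where $N\ge2$, move in $\mathbb R^2$ according to
\begin{equation}
\dot{\mathbf x}_{A_i}=\mathbf u_{A_i},\ \|\mathbf u_{A_i}\|\le v_i,\qquad
\dot{\mathbf x}_D=\mathbf u_D,\ \|\mathbf u_D\|\le c,
\end{equation}
with $c\ge1$. The target is $\mathcal T=\{[x,y]\mid y\le0\}$. An Attacker is captured if it meets the Defender before entering $\mathcal T$. The payoff $J$ is the number of captured Attackers. Attackers may share a position.

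The initial state is $\mathbf x_0$. The Defender's initial position is called the \emph{base}. Attacker $A_i$ starts at $\mathbf a_i=[x_i,y_i]$, with $y_i>0$, at distance $\rho_i>0$ from the base.

\begin{assumption}\label{as:1}
The vector $\mathbf v=(v_i)$ of maximum speeds is known only to the Attackers. The Defender knows that $v_i\in[v_i^{\rm pub},1)$ for given public bounds $v_i^{\rm pub}>0$.
\end{assumption}

\begin{assumption}\label{as:2}
All players observe the past trajectories. A Defender strategy is a nonanticipative function of the Attackers' trajectories.
\end{assumption}

The \emph{observed speed} of $A_i$ at time $t$ is the Lipschitz constant of its trajectory on $[0,t]$. It is nondecreasing and at most $v_i$. The \emph{spread} of $\mathbf v$ is $\max_iv_i/\min_iv_i$.

Let $J^*=J^*(\mathbf x_0,\mathbf v)$ be the largest number of captures that a Defender of speed one can guarantee when it knows $\mathbf v$.

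\begin{definition}
(\textit{Critical Defender speed}). For $\Lambda\in[1,\infty]$, let $c^*(N,\Lambda)$ be the infimum of the speeds $c\ge1$ with the following property. For every initial state with at most $N$ Attackers and all public bounds, one Defender strategy ensures $J\ge J^*(\mathbf x_0,\mathbf v)$ for every admissible $\mathbf v$ of spread at most $\Lambda$ and every motion of the Attackers. We write $c^*(N)=c^*(N,\infty)$.
\end{definition}

\begin{definition}
(\textit{Worst-case loss}). With $\gamma_D$ ranging over deterministic strategies of speed $c$, and $\gamma_A$ over the Attackers' motions admissible for $\mathbf v$, let
\begin{equation}
\mathcal L(N,c)=\sup_{\mathbf x_0,\mathbf v^{\rm pub}}\ \inf_{\gamma_D}\ \sup_{\mathbf v,\gamma_A}\ (J^*-J).
\end{equation}
\end{definition}

Our question is the following: how fast must the Defender be for deception to gain nothing against the benchmark, and how much is lost when it is slower?

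\section{Preliminaries}\label{sec:prelim}

This section bounds the rate of captures from below and from above. We regard an Attacker that has left the game as resting at its last position.

\subsection{Capturing many evading points}

To \emph{pursue} a point is to head straight at it at full speed. If the point has speed at most one and $c\ge2$, a pursuit from distance $\delta$ ends within time $2\delta/c$. The point is then said to be \emph{collected}. A collected Attacker has been captured unless it reached $\mathcal T$ earlier. Accidental captures do not count as collections.

We use two alternative parameter choices:
\begin{align}
h&=82, & c&\ge1024N^{1/4},\tag{H1}\\
h&=22\log N, & c&\ge128\log^2N.\tag{H2}
\end{align}
The next lemma adapts the strip and partition methods for fixed points \cite{few,karp} to evading points.

\begin{lemma}\label{lem:harvest}
Assume (H1) or (H2). Let $p$ points, $1\le p\le N$, start within distance $d$ of the Defender and move with speeds at most one. Then the Defender can collect at least $\sqrt p/4$ of them within time $hd/c$.
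\end{lemma}

\begin{proof}
The span of a finite set is the width plus the height of its axis-parallel bounding box. We first prove the following claim by induction on $k\ge0$. Let $q\ge1$ be an integer and $c\ge\max\{2,256qk^2\}$. If the Defender has just collected one of $q^{2k}$ points of span $s$, then within time $T=8ks/c$ it can have collected $q^k$ of them, ending at one of the points.

The case $k=0$ is trivial. For $k\ge1$, let the box have width $a$ and height $b$. Sort the points by abscissa, cut them into $q$ blocks of equal size, and keep a block of width at most $a/q$. Sort this block by ordinate and cut it into groups $G_1,\dots,G_q$ of size $q^{2k-2}$. For each group in turn, pursue one of its points and then apply the induction hypothesis to the group. This collects at least $q^k$ distinct points.

Until time $T$, no point moves farther than $T$. Hence the spans of the groups, measured at any times up to $T$, sum to at most $s+4qT$. The first pursuit starts at distance at most $s$. For $g\ge2$, pursuit $g$ starts at distance at most $a/q+e_g+2T$, where $e_g$ is the initial height of the box of $G_{g-1}\cup G_g$. Since $\sum e_g\le2b$, these distances sum to at most $3s+2qT$. The steps that begin by time $T$ therefore last at most
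\[
\frac{6s+4qT+8(k-1)(s+4qT)}{c}\le\frac{(8k-1)s}{c}\le T
\]
in total. By induction on the steps, all of them end by time $T$. This proves the claim.

Now choose $q^{2k}\le p$ of the given points and pursue one of them. This takes at most $2d/c$, after which their span is at most $5d$. The total time is thus at most $(2+40k)d/c$. Under (H1), take $k=2$ and $q=\lfloor p^{1/4}\rfloor$. Under (H2), take $q=2$ and $k=\lfloor\frac12\log p\rfloor$. In both cases $q^k\ge\sqrt p/4$.
\end{proof}

A \emph{harvest} is the procedure of Lemma \ref{lem:harvest} followed by a return to its starting point. It lasts at most $2hd/c$. A \emph{pool} is a time-dependent set of uncollected Attackers that can only shrink. A harvest of a nonempty pool is applied to the members present when the harvest begins.

\begin{lemma}\label{lem:count}
Suppose $q$ harvests of a pool collect the set $C$, and let $M$ be any subset of the pool after the last harvest. Then
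\begin{equation}
|C|\ge\tfrac q8\sqrt{|C|+|M|}.
\end{equation}
In particular, $q\le8\sqrt{|C|}$.
\end{lemma}

\begin{proof}
Let $p$ and $p'$ be the numbers of uncollected members of $C\cup M$ before and after one harvest. All $p$ of them are in the pool when it begins, so $p-p'\ge\sqrt p/4$. Thus $\sqrt p-\sqrt{p'}\ge1/8$. Summing gives $\sqrt{|C|+|M|}-\sqrt{|M|}\ge q/8$. Multiply by $\sqrt{|C|+|M|}+\sqrt{|M|}$.
\end{proof}

\subsection{An upper bound under complete information}

For a set $S$ of Attackers, let $\omega(S)$ be the least integer for which some open-loop motion of $S$ allows at most $\omega(S)$ captures from $S$ along every Defender path of speed at most one. Clearly $\omega(S)\le|S|$. Disjoint sets can use their motions simultaneously, so $\omega$ is subadditive on disjoint sets. For every partition $\mathcal P$ of the Attackers,
\begin{equation}\label{eq:partition}
J^*\le\sum_{S\in\mathcal P}\omega(S).
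\end{equation}

Given $y>0$, \emph{cell} $j$ consists of the Attackers with $jy\le x_i<(j+1)y$. We write $S_j$ for the part of $S$ in cell $j$. The following proof uses the separation property of optimal assignments, an idea from \cite{mccann,capt}.

\begin{lemma}\label{lem:spread}
Suppose that $y\le y_i<2y$, $\rho_i\ge\rho>0$ and $v_i\ge u>0$ on a nonempty set $S$. There is an open-loop motion of $S$ such that, along every Defender path of speed at most one, the numbers $m_j$ of captures from the nonempty sets $S_j$ satisfy
\begin{equation}\label{eq:spread}
\sum_j\frac{m_j}{\sqrt{|S_j|}}\le\frac{36}{u}\ln^+\frac{9y}{u\rho}.
\end{equation}
\end{lemma}

\begin{proof}
Fix a cell and put $p=|S_j|$. The square $[0,\frac14]\times[-\frac34,-\frac12]$ lies in the unit disk and contains $p$ grid points at mutual distances at least $1/(4\sqrt p)$. Assign these points $\mathbf g_i$ to the members of $S_j$ so as to maximize $\sum\mathbf a_i\cdot\mathbf g_i$, and let $A_i$ move with velocity $u\mathbf g_i$. Exchanging two assignments shows that $(\mathbf a_i-\mathbf a_k)\cdot(\mathbf g_i-\mathbf g_k)\ge0$. Hence two members still in the game at time $t$ are at least $ut/(4\sqrt p)$ apart.

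To a capture from $S_j$ at time $t$, attach the interval $I=[t,t+ut/(8\sqrt p))$. Closing speeds are at most two, so the intervals of one cell are disjoint. Captures occur at times in $[\rho/2,4y/u]$ and at abscissas in $[jy,(j+2)y]$. Thus $I$ has length at most $y/2$ and lies in $[\rho/2,9y/(2u)]$. During $I$, the Defender's abscissa stays in $[(j-\frac12)y,(j+\frac52)y]$. Consequently, each instant belongs to at most four intervals over all cells. Finally,
\[
\int_I\frac{ds}{s}=\ln\Big(1+\frac{u}{8\sqrt p}\Big)\ge\frac{u}{9\sqrt p}.
\]
Summing over all captures proves \eqref{eq:spread}.
\end{proof}

\section{The strategy of the uninformed Defender}\label{sec:strategy}

The Defender never computes $J^*$. Instead, its play divides the Attackers into sets $S$ from each of which it captures at least $\omega(S)$ members, apart from a remainder that is estimated in Section \ref{sec:main}.

Increasing $N$ by at most a constant factor, we assume in this section that $N=2^\ell$ for an integer $\ell\ge20$. We also assume (H1) or (H2), and
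\begin{equation}\label{eq:standing}
c\ge K_0h\ell^6,
\end{equation}
where $K_0$ is a sufficiently large absolute constant. The constants $K$ in this section do not depend on $K_0$. Put
\begin{equation}
\Gamma=c/(2^{16}h),
\end{equation}
so that $\Gamma\ge3$. The Defender waits at the base when idle.

\subsection{Classification of the Attackers}

Let $H$ be the ordinate of the base. Attacker $A_i$ is \emph{near} if $\rho_i\le N^{-4}H$. For every other Attacker, define dyadic numbers $r\ge y$ by
\[
r\le\max\{\rho_i,y_i\}<2r,\qquad y\le y_i<2y.
\]
We call $r$ its \emph{scale}; note that $H\le\rho_i+y_i<4r$. The Attacker is \emph{low} if $y<r/N$. Otherwise it belongs to the \emph{class} $(r,y)$.

An Attacker that is not near is \emph{at home} at time $t$ if its distance from $\mathbf a_i$ has been less than $y/2$ throughout $[0,t]$. It is \emph{reachable} if $v_i\le4y/r$. If it is not reachable, then $1>v_i>2y_i/\max\{\rho_i,y_i\}$, and so $y_i/v_i<\rho_i/2$. Moving straight down then shows that $\omega(\{A_i\})=0$.

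Members of a class satisfy $y\le H+\rho_i\le2N^4\rho_i$. Hence, for subsets of a class and for $u\ge N^{-4}$, the right side of \eqref{eq:spread} can be replaced by
\begin{equation}\label{eq:lambda}
\lambda(u)=216\,\ell/u.
\end{equation}

\subsection{The near Attackers}

\begin{lemma}\label{lem:near}
Suppose there are near Attackers. The Defender can play so that, by time $N^{-2}H$, it is back at the base and the near Attackers are partitioned into sets $S$, each containing at least $\omega(S)$ captured Attackers.
\end{lemma}

\begin{proof}
For $L=4\ell,8\ell,16\ell,\dots$, let $P_L$ be the set of Attackers with $2^{-2L}H<\rho_i\le2^{-L}H$. We treat $P_L$ during $[2^{-3L/4}H,2^{-L/2}H]$. These intervals are disjoint and end by time $N^{-2}H$. No near Attacker can reach $\mathcal T$ by then.

The treatment consists of consecutive stages $u=1/N,2/N,4/N,\dots,1$. The pool of stage $u$ contains the uncollected members of $P_L$ that have observed speed at most $u$ and belong to no earlier set $S_{u'}$. The Defender makes $1152L/u$ harvests of this pool from the base, stopping early if it becomes empty. The set $S_u$ consists of the collected set $C_u$ and the members left in the pool at the end of the stage. The sets $S_u$ partition $P_L$.

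At any time $t\ge2^{-3L/4}H$ we have $\rho_i\le t/N\le ut$. So the pool is within $2ut$ of the base, and one harvest multiplies the current time by at most $1+4hu/c$. All stages together multiply it by at most
\[
\exp\big(4608\,hL(\ell+1)/c\big)\le2^{L/4},
\]
by \eqref{eq:standing}. The treatment therefore fits into its interval.

If the pool of stage $u$ ends empty, then $\omega(S_u)\le|S_u|=|C_u|$. By Lemma \ref{lem:count}, this happens for $u=1/N$. Otherwise $u\ge2/N$, and each member of $S_u$ has $v_i>u/2$, since it was not included in an earlier set. Apply Lemma \ref{lem:spread} with $y=3H/4$, $\rho=2^{-2L}H$ and speed $u/2$, and then Lemma \ref{lem:count}:
\[
\omega(S_u)\le\frac{72}{u}\ln(7N2^{2L})\sqrt{|S_u|}\le\frac{144L}{u}\sqrt{|S_u|}\le|C_u|.
\]
This completes the proof.
\end{proof}

\subsection{Tasks and sorties}

The remaining work is organized into tasks. A task is carried out in \emph{sorties}, which begin and end at the base. A sortie of scale $r$ will last at most
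\begin{equation}
\sigma_r=5hr/c.
\end{equation}

The low Attackers of scale $r$ form one \emph{sweep task}, which needs a single sortie. Replace each of them by a point that follows it while it is at home and rests afterwards. Pursue these points in the order of their initial abscissas. The distance between two consecutive points is always at most the difference of their initial abscissas plus $2r/N$. Including the first and last legs, the distances sum to at most $3r+6r+3r$. The sortie thus lasts at most $24r/c\le\sigma_r$. It will end by time $r/128$, when all reachable low Attackers of scale $r$ are still at home. Hence all of them are captured.

Now fix a class $(r,y)$. For $k\ge0$, define
\begin{equation}
u_k=\frac{4y}{2^kr},\quad w_k=\frac{2^kr}{16(k+3)^2},\quad T_k=\min\{\Gamma w_k,Nr\}.
\end{equation}
The sequence $w_k$ is increasing and $w_0=r/144$. A speed has \emph{level} $k$ if it lies in $(u_{k+1},u_k]$. The class has two kinds of tasks.

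\begin{itemize}
\item The pool of the \emph{general task} consists of all uncollected members of the class that are at home.
\item There is a \emph{batch task} for each $0\le k\le\ell+3$ and each integer $b\ge1$ with $(b+1)w_k\le T_k$. It exists during the window $[bw_k,(b+1)w_k]$. Its pool at time $t$ consists of the members of the general pool whose observed speed has level $k$ both at time $bw_k$ and at time $t$.
\end{itemize}

Both kinds use the same sortie. The \emph{population} of a cell is the number of its members in the task's pool, and the center of cell $j$ is $[(j+\frac12)y,\frac32y]$. Let $\theta$ be half of the largest population when the sortie starts. The Defender visits the centers of the populated cells from left to right. From each center, it harvests the part of the pool in that cell for as long as its population exceeds $\theta$. It returns to the base after the last cell, or as soon as it has made $r/y$ harvests.

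The visited centers are within $3r$ of the base, so the connecting path has length at most $12r$. Members at home are within $2y$ of their center. The sortie therefore lasts at most $(12+4h)r/c\le\sigma_r$. Each harvest lasts less than $y/2$, so every Attacker that it collects has been captured.

\begin{lemma}\label{lem:task}
Suppose a general or batch task has made $Z$ sorties and collected the set $C$. Let $M$ be a nonempty subset of its pool after these sorties. Then
\begin{equation}\label{eq:finish}
Z\le20\sqrt{Ny/r}+\ell.
\end{equation}
Moreover, let $Z\ge2\ell$, $Q=Zr/(2y)$ and $u\ge N^{-4}$.

(a) If $v_i\ge u$ on $M$, then $\omega(M)\le6\lambda(u)|C|/Q$.

(b) If $v_i\ge u$ on $C\cup M$ and $Q\ge28\lambda(u)$, then $\omega(C\cup M)\le|C|$.
\end{lemma}

\begin{proof}
A sortie with fewer than $r/y$ harvests at least halves the largest population. Since the pool is still nonempty, there were at most $\ell$ such sorties. Let $q_j$ be the number of harvests in cell $j$. The class meets at most $6r/y$ cells, so Lemma \ref{lem:count} and the Cauchy--Schwarz inequality give
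\[
(Z-\ell)\frac ry\le\sum_jq_j\le8\sum_j\sqrt{|C_j|}\le8\sqrt{6Nr/y}.
\]
This proves \eqref{eq:finish}, and also $\sum q_j\ge Q$ when $Z\ge2\ell$.

Put $\mu=\max_j|M_j|$ and $\lambda=\lambda(u)$. Every sortie had $\theta\ge\mu/2$, so every harvest collected at least $\sqrt\mu/6$ Attackers. Thus
\begin{equation}\label{eq:yield}
|C_j|\ge q_j\sqrt\mu/6.
\end{equation}
Under the hypothesis of (a), Lemma \ref{lem:spread} gives $\omega(M)\le\lambda\sqrt\mu$. Summing \eqref{eq:yield} proves (a).

For (b), let $C\cup M$ use the motion of Lemma \ref{lem:spread}, and fix a Defender path of speed at most one. For each cell with $p_j=|C_j|+|M_j|>0$, put $\lambda_j=m_j/\sqrt{p_j}$. Then $\sum\lambda_j\le\lambda$. Since $m_j\le p_j$, every such cell satisfies
\begin{equation}\label{eq:badcell}
m_j-|C_j|\le m_j|M_j|/p_j\le\lambda_j\sqrt\mu.
\end{equation}
If $q_j\ge16\lambda_j$, Lemma \ref{lem:count} gives $m_j\le|C_j|/2$. By \eqref{eq:yield},
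\begin{equation}\label{eq:goodcell}
m_j-|C_j|\le-q_j\sqrt\mu/12.
\end{equation}
The cells with $q_j\ge16\lambda_j$ account for at least $Q-16\lambda\ge12\lambda$ harvests. Use \eqref{eq:goodcell} for these cells and \eqref{eq:badcell} for the others. The sum yields $\sum m_j\le|C|$.
\end{proof}

\subsection{The timetable}

Time is allotted to \emph{channels}. Each sweep task and each general task is a channel, and the batch tasks with the same class and level together form a channel. Only scales that contain Attackers are used. A channel of scale $r$ is active during $[r/256,Nr)$. Since $r>H/4$, the play of Lemma \ref{lem:near} is over before any channel becomes active.

From the first activation on, divide time into \emph{phases} $[t,2t)$ with $t$ dyadic. The number of channels active in a phase is at most
\[
(\ell+8)\big((\ell+1)(\ell+5)+1\big)\le B\triangleq2\ell^3.
\]
Divide the phase into $F=\lfloor c/(3840h)\rfloor\ge B$ frames, each consisting of three slots of length $\Delta=t/(3F)$. Then
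\begin{equation}\label{eq:slot}
1280ht/c\le\Delta\le2560ht/c,
\end{equation}
so $\sigma_r\le\Delta$ whenever $r\le256t$. The slots are used as follows.

\begin{enumerate}
\item The first slots go to the active channels in cyclic order, with period $B$.
\item Each second slot is cut into $B$ equal parts, and each active channel receives one part.
\item The third slots go to the general tasks of the dyadic scale $r$ with $\Gamma r/576<t\le\Gamma r/288$. Each sortie serves one of these tasks whose pool is nonempty, if there is one.
\end{enumerate}

An allotted interval of length $\delta$ is reserved for $\lfloor\delta/\sigma_r\rfloor$ sorties. In a batch channel, a sortie serves the task whose window contains its reserved time, and is skipped if there is none. Since $F\ge B$, each sweep takes place in its first active phase, as promised above. The strategy is now fully defined.

\begin{lemma}\label{lem:service}
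Let $I=[a,a+w]\subset[r/256,Nr]$, where $r/144\le w\le a$ and $a+w\le\Gamma w$. Then every channel of scale $r$ has at least
\begin{equation}
\frac{cw}{480\,h\ell^3r}
\end{equation}
sorties reserved within $I$.
\end{lemma}

\begin{proof}
Since $w\le a$, a subinterval of length $w/2$ lies in one phase $[t,2t)$, up to an endpoint. Here $t\le\Gamma w$, so \eqref{eq:slot} gives $\Delta\le w/24$. The subinterval contains at least $w/(6\Delta)-2\ge w/(12\Delta)$ complete frames.

If $\sigma_r\le\Delta/B$, each second slot provides at least $\Delta/(2B\sigma_r)$ sorties. Otherwise $\Delta<B\sigma_r\le720hBw/c$, and \eqref{eq:standing} gives $w/(12\Delta)\ge B$. The channel then owns at least $w/(24B\Delta)$ first slots, each providing at least $\Delta/(2\sigma_r)$ sorties. In both cases the total is at least $w/(48B\sigma_r)$, which is the stated bound.
\end{proof}

Taking $I=[Nr/2,Nr]$ gives each general task at least $N$ sorties. By \eqref{eq:finish}, its pool is empty at time $Nr$.

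\subsection{Comparison with the informed Defender}

Fix any speeds and any motion of the Attackers. A member of a class is \emph{left over} if it is never collected and lies in the pool of some batch task at the end of that task's window. It is \emph{missed} if it is reachable, never collected and not left over. For each class, let $G$ be the set collected by its general task, and let $X$ be its set of missed Attackers.

\begin{lemma}\label{lem:account}
The strategy ensures
\begin{equation}\label{eq:account}
J^*\le J+\sum_{\rm classes}\big(\omega(G\cup X)-|G|\big).
\end{equation}
\end{lemma}

\begin{proof}
Assign every left-over Attacker to one batch task that leaves it over. Consider a batch task of level $k$, with collected set $C$ and assigned set $M$. We claim that $\omega(C\cup M)\le|C|$. This is trivial if $M$ is empty. Otherwise, Lemma \ref{lem:service} applied to the window gives
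\[
Z\ge c\,2^k/(Kh\ell^5)\ge K_0\ell\,2^k/K.
\]
All members of $C\cup M$ have $v_i>u_{k+1}\ge N^{-4}$, and
\begin{equation}\label{eq:ratio}
\lambda(u_{k+1})/Q=216\,\ell\,2^k/Z.
\end{equation}
For large $K_0$, the claim follows from Lemma \ref{lem:task}(b).

Now partition the Attackers into the sets of Lemma \ref{lem:near}, the sets $C\cup M$ of the batch tasks, the sets $G\cup X$ of the classes, and singletons. Each singleton is either a reachable low Attacker, which is captured, or an unreachable Attacker, for which $\omega=0$. Inequality \eqref{eq:partition} gives \eqref{eq:account}.
\end{proof}

The next lemma shows that an Attacker can be missed only by staying at home for a long time.

\begin{lemma}\label{lem:missed}
Suppose a missed Attacker of class $(r,y)$ has maximum speed of level $k$. Then $k<2\ell$, $u_{k+1}\ge N^{-3}$, and the Attacker is in the general pool at time $\Gamma w_k$. The number $Z$ of sorties completed by the general task by that time satisfies $Z\ge2\ell$ and, with $Q=Zr/(2y)$,
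\begin{equation}\label{eq:credit}
\lambda(u_{k+1})/Q\le Kh^2\ell^6/c^2.
\end{equation}
\end{lemma}

\begin{proof}
Suppose its distance from $\mathbf a_i$ first equals $y/2$ at a time $T\le T_k$. For $k\le k'\le\ell+3$, the times in $[0,T)$ at which its observed speed has level $k'$ form an interval. If this interval were longer than $2w_{k'}$, it would contain a window $[bw_{k'},(b+1)w_{k'}]$ with $b\ge1$. The window would end before $T\le T_{k'}$, so the Attacker would be left over. Hence the interval has length at most $2w_{k'}$.

At all other times the observed speed is at most $u_{\ell+4}$. The distance traveled by time $T$ is therefore at most
\[
\sum_{k'\ge0}2w_{k'}u_{k'}+u_{\ell+4}Nr
=\frac y2\sum_{j\ge3}\frac1{j^2}+\frac y4<\frac y2,
\]
a contradiction. So the Attacker is in the general pool at time $T_k$. That pool is empty at time $Nr$, whence $T_k=\Gamma w_k<Nr$. This implies $2^k<8(k+3)^2N$, and so $k<2\ell$ and $u_{k+1}\ge N^{-3}$.

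Finally, Lemma \ref{lem:service} with $I=[\Gamma w_k/2,\Gamma w_k]$ gives $Z\ge c^22^k/(Kh^2\ell^5)\ge2\ell$. Identity \eqref{eq:ratio} yields \eqref{eq:credit}.
\end{proof}

\section{Main results}\label{sec:main}

We first construct a deception that succeeds against every slow Defender, and then combine it with Section \ref{sec:strategy}.

\subsection{A deceptive strategy for the Attackers}

Fast Attackers hide in a crowd that is too large to be cleared quickly, while a second group draws the Defender away. Until then, everyone moves at the public speed, as in the information-limiting strategies of \cite{shishika,wu}. A lure is also used in the lower bounds of \cite{bajaj}, where the surprise comes from new arrivals.

Let $c\ge1$, let $n$ be a perfect square, and put
\begin{equation}
R=\frac{\sqrt n}{40c},\quad \tau=\frac{R}{8c}=\frac{\sqrt n}{320c^2},\quad \nu=\frac1{6000\sqrt n}.
\end{equation}
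Assume $\tau\ge3936$. The base is $[0,2]$. The \emph{crowd} consists of $n$ Attackers at the points $[i/\sqrt n,\,2+j/\sqrt n]$, $1\le i,j\le\sqrt n$. Another $n$ Attackers, the \emph{baits}, start at $[R,5R\nu]$. All public bounds equal $\nu$. The members of a hidden subset $S$ of the crowd have maximum speed $1/\tau$, and all other Attackers have maximum speed $\nu$. The spread is at most
\begin{equation}\label{eq:instance}
1/(\tau\nu)=1920000\,c^2.
\end{equation}

All Attackers move straight down at speed $\nu$. At the first capture of a bait, the surviving members of $S$ accelerate to $1/\tau$.

\begin{lemma}\label{lem:deception}
In this game, the following statements hold.

(a) For every randomized strategy of speed $c$, there is a set $S$ with $J^*=2n$ and $\mathbb E[J^*-J]\ge\kappa n/c^4$.

(b) If also $\tau\ge132\log^2n$, then for every deterministic strategy of speed $c$ there is a set $S$ with $J^*-J\ge\kappa n/(c^2\log n)$.
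\end{lemma}

\begin{proof}
(1) The informed Defender. By rescaling time, Lemma \ref{lem:harvest} applies to a unit-speed Defender and points of speed at most $v$, with $1/v$ in place of $c$. A harvest then lasts at most $2hd$. The following plan works against any motion.

During $[0,\tau]$, the Defender harvests $S$ from the base. In this period $S$ stays within distance $3$ of the base and outside $\mathcal T$, so each harvest lasts at most $6h$. Let $m'$ be the number collected.

The Defender next reaches $[R,5R\nu]$ by time $3R$. Until time $4R$, the baits stay within $4R\nu$ of that point and outside $\mathcal T$. By Lemma \ref{lem:count} and (H1), it captures all of them in time at most $8\sqrt n\cdot164\cdot4R\nu<R$. It is back at the base by time $6R$.

Until time $6000\sqrt n$, the slow members of the crowd stay within distance $3$ of the base and outside $\mathcal T$. Capturing all of them takes at most $3936\sqrt n$, and $6R<\sqrt n$. The plan thus captures at least
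\begin{equation}\label{eq:informed}
2n-|S|+m'
\end{equation}
Attackers.

(2) The uninformed Defender. Until a bait is captured, the play does not depend on $S$. If no bait is captured, then $J\le n$. Otherwise, the first such capture occurs at a time $t_1\le5R$. Until $t_1$ the crowd moves rigidly, so captures from it are at least $1/(2c\sqrt n)$ apart in time. There are at most $1+10cR\sqrt n\le n/2$ of them. Hence the set $U$ of crowd members still free at time $t_1$ has $|U|\ge n/2$.

The members of $S\cap U$ reach $\mathcal T$ within a further time $3\tau=3R/(8c)$. The Defender needs at least $(R-1)/c>3\tau$ to return to the crowd. Therefore
\begin{equation}\label{eq:uninformed}
J\le2n-|S\cap U|.
\end{equation}

(3) Proof of (a). Choose $S$ uniformly among the subsets of the crowd of size $m=\lfloor(\tau/3936)^2\rfloor\ge1$, independently of the Defender's randomness. Since $\tau\ge3936\sqrt m$, the choice (H1) applies to $S$, and Lemma \ref{lem:count} gives $m'=m$. Thus $J^*=2n$. Conditional on the Defender's randomness, either $J\le n$, or \eqref{eq:uninformed} holds with $\mathbb E|S\cap U|\ge m/2$. So some fixed $S$ has expected loss at least $m/2\ge\kappa n/c^4$.

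(4) Proof of (b). Run the strategy against the slow descent. If it captures no bait, then $S=\emptyset$ gives a loss of at least $n$. Otherwise take $S=U$. The informed Defender uses (H2) for $S$, with $h=22\log n$, and has time for $\lfloor\tau/(6h)\rfloor\ge\tau/(12h)$ harvests. By Lemma \ref{lem:count},
\[
m'\ge\min\Big\{|S|,\frac{\tau\sqrt{|S|}}{96h}\Big\}\ge\frac{\kappa n}{c^2\log n}.
\]
Comparing \eqref{eq:informed} with \eqref{eq:uninformed} completes the proof.
\end{proof}

\subsection{The critical speed}

\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:1} and \ref{as:2}, there are absolute constants $\kappa,K>0$ such that, for all $N\ge2$,
\begin{equation}
\kappa N^{1/4}\le c^*(N)\le KN^{1/4}.
\end{equation}
The upper bound is attained by a deterministic strategy that does not use the public bounds. For $1\le c\le\kappa N^{1/4}$, there are an initial state and public bounds with the following property. For every randomized strategy of speed $c$, there are admissible speeds at which the informed Defender captures all Attackers, while the given strategy can be made to let at least $\kappa N/c^4$ of them through in expectation.
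\end{theorem}

\begin{proof}
For the lower bounds, let $n$ be the largest perfect square not exceeding $N/2$, so that $n\ge N/8$. If $1\le c\le\kappa N^{1/4}$ and $\kappa$ is small, then $\tau\ge3936$, and Lemma \ref{lem:deception}(a) applies. If there is no such $c$, the bound follows from $c^*(N)\ge1$.

For the upper bound, use the strategy of Section \ref{sec:strategy} with (H1). If $c\ge KN^{1/4}$ and $K$ is large, then \eqref{eq:standing} holds. Fix a scale $r$. By \eqref{eq:finish}, the number of sorties that its general tasks can begin with a nonempty pool is at most
\[
\sum_y\big(20\sqrt{Ny/r}+\ell+1\big)\le70\sqrt N,
\]
where $y$ runs over the dyadic numbers in $[r/N,r]$.

Consider the phase with $\Gamma r/576<t\le\Gamma r/288$. Since $\Gamma\ge3$, we have $r\le256t$ and so $\sigma_r\le\Delta$. The third slots of this phase offer these tasks at least
\[
\frac{F\Delta}{2\sigma_r}=\frac{t}{6\sigma_r}>\frac{c^2}{17280\cdot2^{16}h^2}
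\]
sorties. Since $h=82$, this exceeds $70\sqrt N$ for large $K$. The phase ends by time $\Gamma w_0$, so all general pools of scale $r$ are empty at that time.

As $w_k\ge w_0$ for all $k$, Lemma \ref{lem:missed} shows that no Attacker is missed. Lemma \ref{lem:account} and $\omega(G)\le|G|$ now give $J\ge J^*$.
\end{proof}

The polynomial growth in Theorem \ref{thm:main} is due to heterogeneity, as the next result shows.

\begin{theorem}\label{thm:spread}
Under Assumptions \ref{as:1} and \ref{as:2}, for all $N\ge2$ and $\Lambda\ge1$,
\begin{align}
c^*(N,\Lambda)&\ge\kappa\min\{N^{1/4},\Lambda^{1/2}\},\\
c^*(N,\Lambda)&\le K\min\{N^{1/4},\Lambda^{1/2}\log^7N\}.
\end{align}
In particular, speed $K\log^7N$ suffices against Attackers with a common unknown speed.
\end{theorem}

\begin{proof}
By \eqref{eq:instance}, the speed vectors used for the lower bound of Theorem \ref{thm:main} have spread at most $\Lambda$ when $c\le\kappa\Lambda^{1/2}$. This proves the first inequality.

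For the second, Theorem \ref{thm:main} allows us to assume $\Lambda\le N$. Let $c\ge K\Lambda^{1/2}\ell^7$ and use (H2), so that \eqref{eq:standing} holds. Consider a class with $X\ne\emptyset$, and let $k$ be the smallest level of a maximum speed in $X$. By Lemma \ref{lem:missed} and the monotonicity of $w_k$, all of $X$ is in the general pool at time $\Gamma w_k$. Let $C\subset G$ be the set collected in the sorties of the general task completed by then.

Every Attacker has maximum speed at least $u=u_{k+1}/\Lambda\ge N^{-4}$. By \eqref{eq:credit}, the ratio $\lambda(u)/Q$ is at most an absolute constant times $\Lambda\ell^8/c^2$, and hence at most $1/28$ for large $K$. Lemma \ref{lem:task}(b) gives
\[
\omega(G\cup X)\le\omega(C\cup X)+|G\setminus C|\le|G|.
\]
The same bound is trivial when $X=\emptyset$. Lemma \ref{lem:account} yields $J\ge J^*$.
\end{proof}

\subsection{The loss below the critical speed}

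\begin{theorem}\label{thm:loss}
Let Assumptions \ref{as:1} and \ref{as:2} hold. If $c\ge K\log^7N$, then from every initial state one deterministic strategy ensures, for all speeds and motions,
\begin{equation}\label{eq:fraction}
J\ge\Big(1-\frac{K\log^9N}{c^2}\Big)J^*.
\end{equation}
Moreover, for $1\le c\le\kappa N^{1/4}/\log N$,
\begin{equation}\label{eq:loss}
\frac{\kappa N}{c^2\log N}\le\mathcal L(N,c)\le\frac{KN\log^{14}N}{c^2}.
\end{equation}
\end{theorem}

\begin{proof}
Use the strategy of Section \ref{sec:strategy} with (H2). In each class, split $X$ into the sets $X^{(k)}$ of Attackers whose maximum speed has level $k$. By Lemma \ref{lem:missed}, at most $2\ell$ of these sets are nonempty. For each of them, Lemma \ref{lem:task}(a) at time $\Gamma w_k$ and \eqref{eq:credit} give $\omega(X^{(k)})\le K\ell^8|G|/c^2$. Hence
\[
\omega(G\cup X)-|G|\le K\ell^9|G|/c^2.
\]
The sets $G$ are disjoint and consist of captured Attackers. So Lemma \ref{lem:account} gives $J^*\le(1+K\ell^9/c^2)J$, which implies \eqref{eq:fraction}.

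The upper bound in \eqref{eq:loss} follows from \eqref{eq:fraction} when $c\ge K\log^7N$, and from $\mathcal L\le N$ otherwise. The lower bound is Lemma \ref{lem:deception}(b), with $n$ chosen as in Theorem \ref{thm:main}. Its conditions on $\tau$ hold for $c\le\kappa N^{1/4}/\log N$.
\end{proof}

\begin{remark}
The loss does not decline gradually to a single capture. For large $N$, it is still at least of order $\sqrt N\log N$ at $c=\kappa N^{1/4}/\log N$, yet no capture is lost at $c=KN^{1/4}$.
\end{remark}

\begin{remark}
The constants are large and have not been optimized, so the theorems describe growth in $N$ and are not design values for small teams. The lower bounds use public speeds of order $N^{-1/2}$. The upper bounds hold for all public bounds, but they use the restriction $v_i<1$.
\end{remark}

\section{Conclusion}

In this paper, we determine the worst-case price of private speed information in the half-plane reach-avoid game with at most $N$ Attackers, all slower than the informed Defender. A speed factor of order $N^{1/4}$ is necessary and sufficient to recover the complete information payoff, while a polylogarithmic factor suffices when the Attackers are homogeneous. The difference arises because fast Attackers can wait inside a slow crowd until the Defender has been drawn away. It remains open whether a constant factor suffices in the homogeneous case, and whether the order $N/c^4$ in Theorem \ref{thm:main} is the optimal loss for randomized Defenders.

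\end{document}
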